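\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\MAXkSAT}{\mathrm{MAX}\textrm{-}k\textrm{-}\mathrm{SAT}}
\newcommand{\MAXtSAT}{\mathrm{MAX}\textrm{-}2\textrm{-}\mathrm{SAT}}
\newcommand{\MAXCUT}{\mathrm{MAX}\textrm{-}\mathrm{CUT}}
\newcommand{\MAXCSP}{\mathrm{MAXCSP}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Nearly Tight Bounds for Linear Programs Approximating $\MAXkSAT$}
\author{Claude}
\date{Autonomous unpublished manuscript}
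\maketitle

\begin{abstract}
We determine, unconditionally and up to one logarithmic factor, the largest $\sigma$ for which a linear programming relaxation with $2^{(1-\sigma)n}$ inequalities can $(1-\varepsilon)$-approximate weighted $\MAXkSAT$. For every fixed $k\ge2$ and all sufficiently small $\varepsilon$, it lies between $\Omega(\sqrt\varepsilon)$ and $O(\sqrt\varepsilon\log(1/\varepsilon))$. The lower bound on the size already holds for $\MAXtSAT$ and $\MAXCUT$. It extends to $(\max,+)$ dynamic programs and to semidefinite programs with blocks of bounded order. For arbitrary constraints of arity $k$ and a fixed small additive error, the answer is $\Theta((\log k)/k)$. In that setting, no linear relaxation improves on the savings of uniform random sampling by more than a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background.}
A method for a problem on $n$ Boolean variables has \emph{savings} $\sigma$ if its cost is $O^\ast(2^{(1-\sigma)n})$.\footnote{The notation $O^\ast(\cdot)$ hides factors that are polynomial in $n$ for fixed $k$. Logarithms are binary, and $H$ is the binary entropy function.} A line of work started by Hirsch~\cite{Hirsch} asks how large the savings can be for $(1-\varepsilon)$-approximating $\MAXkSAT$, as $\varepsilon$ tends to zero.

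For unrestricted algorithms, this question was closed by the recent refutation of the Exponential Time Hypothesis in preprints of OpenAI and Anthropic (see Gaspers~\cite{Gaspers}). After sampling $O(n/\varepsilon^2)$ clauses, one can solve the problem in time $2^{o(n)}$ for fixed $k$ and $\varepsilon$; see also~\cite{Equilibrium}. These algorithms count solutions through identities with cancellations. They do not tell us how far sampling, greedy choices, dynamic programming or linear programming can go. We study this in the standard model of linear relaxations~\cite{Yannakakis,CLRS}.

\paragraph{Previous algorithms and lower bounds.}
For a weighted instance $f$, let $f(x)$ be the weight satisfied by $x\in\{0,1\}^n$, and let $w^\ast=\max_x f(x)$. Hirsch~\cite{Hirsch} finds an assignment of weight at least $(1-\varepsilon)w^\ast$ with savings $\Omega(\varepsilon/k)$, and Escoffier, Paschos and Tourniaire~\cite{EPT} with savings $\Omega(\varepsilon)$. Buhrman, Gharibian, Landau, Le Gall, Schuch and Tamaki~\cite{BGLLST} showed that uniform random sampling already has savings
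\begin{equation}\label{eq:sampling}
\Omega\left(\frac{\varepsilon}{k}\log\frac{k}{\varepsilon}\right).
\end{equation}
Their bound also holds, with additive error, for arbitrary constraints of arity $k$. Alman, Chan and Williams~\cite{ACW} used the polynomial method to reach savings $\Omega(\varepsilon^{1/3}/\log^{2/3}(1/\varepsilon))$.

A \emph{linear relaxation of size $N\ge1$} for a class of $n$-variable instances consists of the following.
\begin{itemize}
\item A polyhedron $\mathcal P$, in any dimension, described by $N$ linear inequalities and any number of linear equations. It does not depend on the instance.
\item A point $v_x\in\mathcal P$ for each assignment $x$.
\item An affine function $L_f$ for each instance $f$, such that $L_f(v_x)=f(x)$ for all $x$.
\end{itemize}
Its value is $\LP(f)=\sup_{\mathcal P}L_f\ge w^\ast$. It is a \emph{$(1-\varepsilon)$-approximation} if $(1-\varepsilon)\LP(f)\le w^\ast$ for all $f$. Size $2^n$ always suffices.

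Exact relaxations of $\MAXCUT$ need exponential size~\cite{FMPTW}, and Kaibel and Weltge~\cite{KW} proved the bound $1.5^n$ for the correlation polytope. For constant-factor approximation, Chan, Lee, Raghavendra and Steurer~\cite{CLRS} proved superpolynomial lower bounds, and Kothari, Meka and Raghavendra~\cite{KMR} proved $2^{n^{\Omega(1)}}$. Exponential lower bounds, which also cover semidefinite programs, appeared recently~\cite{KL,BoundedInd}. To our knowledge, the dependence of the optimal savings on $\varepsilon$ has remained open.

\paragraph{Our results.}
We show that this dependence is a square root, up to a logarithm.

\begin{theorem}\label{th:main}
There are absolute constants $C,\varepsilon_0>0$ such that, for every fixed $k\ge2$, every $n\ge2$ and every $\varepsilon\in(0,\varepsilon_0]$, the smallest size $N$ of a linear relaxation that $(1-\varepsilon)$-approximates weighted $\MAXkSAT$ satisfies
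\[
n^{-C}\,2^{\left(1-C\sqrt\varepsilon\log(1/\varepsilon)\right)n}\;\le\;N\;\le\;O^\ast\!\left(2^{\left(1-\sqrt\varepsilon/k\right)n}\right).
\]
\end{theorem}

Here clauses have at most $k$ literals, and $\varepsilon$ may depend on $n$. The upper bound is elementary: enumerate most of the variables and set the others greedily. The lower bound is the main result. It shows that no linear relaxation does substantially better than this. In particular, neither the savings of~\cite{ACW} nor those of the subexponential algorithms can be attained by linear relaxations. The same lower bound holds for $\MAXCUT$, for $(\max,+)$ circuits and for semidefinite programs with blocks of bounded order (\cref{cor:cut,cor:circuit}).

For general constraints of arity $k$ and small additive error $\varepsilon$, the optimal savings lie between $\sqrt{2\varepsilon}/k$ and $O((\sqrt\varepsilon/k)\log(k/\varepsilon))$. If $\varepsilon$ is fixed, they are $\Theta((\log k)/k)$, which matches \cref{eq:sampling} (\cref{cor:savings}).

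The hard instances are least-squares problems. For $k=2$, we map $x$ to $O(M)$ random sums, each involving about $n/M$ variables, and apply a sparse quadratic function $g$ to these sums. The instance has total weight about $n^2/M$, and a small relaxation errs by about $M$. The relative error is therefore about $(M/n)^2$, which explains the square root. The main step is a hashing lemma for such sparse, integer-valued maps. It compensates every collision exactly, so that its total loss is only $(n/M)^{O(M)}$.

\paragraph{Relation with prior work.}
Passing from linear programs to nonnegative functions of few variables is the strategy of~\cite{CLRS,KMR}. The signed density that we use against such functions is that of Grigoriev~\cite{Grigoriev} and Schoenebeck~\cite{Schoenebeck}. Beck and Impagliazzo~\cite{BI} used modular equations in sums of bits to prove lower bounds close to $2^n$ for regular resolution. Our hashing lemma has the shape of the leftover hash lemma~\cite{ILL}, whose sparse versions were studied by Bogdanov and Guo~\cite{BG}. Its proof splits two functions into their minimum and their excesses, as in the usual induction for the Sauer--Shelah lemma. Setting a group of non-interacting variables greedily is a familiar device in exact algorithms; see, e.g.,~\cite{FK}.

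The lower bounds of~\cite{CLRS,KMR,KL} apply to any constant improvement over a random assignment. Ours apply only to ratios close to one, and they do not cover general semidefinite programs.

\section{General Result for \texorpdfstring{$\MAXCSP$}{MAXCSP}}\label{sec:CSP}

An instance $f$ of $\MAXCSP$ of arity $k$ is a list of constraints $C\colon\{0,1\}^n\to\{0,1\}$, each depending on at most $k$ variables, with weights $w_C>0$. We write $f(x)=\sum_C w_C\,C(x)$ and $w=\sum_Cw_C$. A relaxation has \emph{error $\varepsilon$} if
\[
\LP(f)\le w^\ast+\varepsilon w
\]
for all instances in its class. A \emph{parity instance} has integer weights, and each of its constraints prescribes the parity of at most $k$ variables. For $k=2$ we further require that its two-variable constraints have the form $x_i\oplus x_j=1$.

\begin{theorem}\label{th:lb}
There are absolute constants $C,\varepsilon_0>0$ such that, for all $k\ge2$, $n\ge2$ and $\varepsilon\in(0,\varepsilon_0]$, every linear relaxation with error $\varepsilon$ on the parity instances of arity $k$ has size at least
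\[
n^{-C}\,2^{\left(1-C\frac{\sqrt\varepsilon}{k}\log\frac{k}{\varepsilon}\right)n}.
\]
\end{theorem}

The proof uses three lemmas. The first is the standard factorization theorem~\cite{Yannakakis,CLRS}.

\begin{lemma}\label{lem:cone}
\textup{(a)} For every relaxation of size $N$ there are functions $q_0,\dots,q_N\colon\{0,1\}^n\to\R_{\ge0}$ such that $\theta-f$ is a nonnegative combination of them whenever $\theta\ge\LP(f)$.

\textup{(b)} For any functions $q_1,\dots,q_N\colon\{0,1\}^n\to\R_{\ge0}$ there is a relaxation of size $N$ such that $\LP(f)\le\theta$ whenever $\theta-f$ is a nonnegative combination of them.
\end{lemma}
\begin{proof}
For (a), let $q_0=1$, let $q_i(x)$ be the slack of the $i$th inequality at $v_x$, and apply Farkas' lemma. For (b), let $\mathcal P$ consist of the functions $\mu\colon\{0,1\}^n\to\R$ with $\sum_x\mu(x)=1$ and $\langle\mu,q_i\rangle\ge0$ for all $i$. Let $v_x$ be the point mass at $x$, and let $L_f(\mu)=\langle\mu,f\rangle$.
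\end{proof}

\paragraph{A sparse hash function.}
Fix an integer $\ell\ge1$ and $p\in(0,1)$. A \emph{counter} is a random function $\{0,1\}^n\to\Z$, determined by a \emph{seed} that consists of the following independent choices.
\begin{itemize}
\item Each position $i\in[n]$ gets a \emph{label} $0$, $1$ or $2$, with probabilities $1-p$, $p/2$ and $p/2$.
\item For $\tau\in\{1,2\}$ and $s\in[n+1]$, a \emph{coefficient} $a_{\tau,s}$ is uniform in $\{2\tau-1,2\tau\}$.
\end{itemize}
List the positions with label $\tau$ in increasing order and cut the list into \emph{groups} $S_{\tau,1},S_{\tau,2},\dots$ of size $\ell$, the last of which may be shorter. The output of the counter is
\[
\sum_{\tau\in\{1,2\}}\ \sum_s\ a_{\tau,s}\Bigl(\,\bigoplus_{i\in S_{\tau,s}}x_i\Bigr),
\]
where each parity is read as the integer $0$ or $1$. For $\ell=1$ this is a linear form.

Fix $\delta\in(0,1)$ and an integer $m>1/\delta$. Let $Y\colon\{0,1\}^n\to\Z^m$ consist of $m$ independent counters with $p=1/(\delta m)$. For a function $q$ on $\{0,1\}^n$, put $(Y_\ast q)(y)=\sum_{x:Y(x)=y}q(x)$. A \emph{short pair} is a set $\{y,y'\}\subseteq\Z$ with $1\le|y-y'|\le6$. A \emph{cube} is the uniform distribution on a product of $m$ subsets of $\Z$, of which fewer than $\delta m$ are singletons and the others are short pairs. We write $\norm{\cdot}$ for the Euclidean norm, without normalization.

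\begin{lemma}\label{lem:hash}
Let $Q\ge m$ be an integer, and let $\mathcal E_0$ be the event that the $m$ seeds contain at most $Q-n$ nonzero labels in total. For every $q\colon\{0,1\}^n\to\R_{\ge0}$ there is a decomposition
\[
Y_\ast q=G+Z,
\]
depending on the seeds and on auxiliary randomness, such that $G$ is a nonnegative combination of cubes, $Z\ge0$, and
\[
\E\left[\one_{\mathcal E_0}\norm{Z}^2\right]\le(30Q/m)^{2m}\,\norm{q}^2 .
\]
\end{lemma}

\begin{proof}
\emph{Evaluating the counters.}
Give each counter a memory $(b,\pi_1,\pi_2)\in\Z\times\F_2^2$, initially zero, and process the positions from left to right. Position $i$ begins with one \emph{reading step}, in which every counter whose label at $i$ is $\tau\neq0$ adds $x_i$ to $\pi_\tau$. Then, for each counter in which $i$ completes a group of size $\ell$, there is one \emph{flushing step}. It adds $a\pi_\tau$ to $b$, where $a$ is the coefficient of the group, and resets $\pi_\tau$ to zero. After the last step, a counter outputs $b+a\pi_1+a'\pi_2$, where $a$ and $a'$ are its first unused coefficients of types $1$ and $2$. On $\mathcal E_0$ there are at most $Q$ steps.

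Fix a seed, a time and the values of the unread variables. Consider the output obtained by resuming the evaluation from an arbitrary memory. It has two properties.
\begin{itemize}
\item[(P1)] It equals $b$ plus a function of $(\pi_1,\pi_2)$. Hence exactly four memories give each output.
\item[(P2)] Two distinct memories with the same $b$ give a short pair of outputs. Indeed, the difference is $\pm a$, $\pm a'$ or $\pm a\pm a'$, with $a\in\{1,2\}$ and $a'\in\{3,4\}$.
\end{itemize}

\emph{States and branches.}
Suppose that some counters are declared \emph{frozen} and the others \emph{live}. A \emph{state} $\omega$ at a given time specifies values for the unread variables, a memory for each live counter, and a short pair for each frozen counter. Given the seeds, it determines a product distribution $\nu_\omega$ on $\Z^m$. A live coordinate is the output obtained by resuming the evaluation, and a frozen coordinate is uniform on its pair.

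We maintain a function $G$ and a family of \emph{branches}. A branch has a set of frozen counters, which leaves at least $\delta m$ counters live, and a finitely supported nonnegative function $c$ on the corresponding states. The invariant is
\begin{equation}\label{eq:inv}
Y_\ast q=G+\sum_{\text{branches}}\ \sum_\omega c(\omega)\,\nu_\omega .
\end{equation}
Initially $G=0$ and there is one branch. It has no frozen counter, and it gives mass $q(x)$ to the state with variables $x$ and zero memories.

\emph{One step.}
Consider one branch. A flushing step of a frozen counter does not affect it. For any other step, split $c$ into two functions $c_0,c_1$ according to the bit that the step discards. This is $x_i$ for a reading step and $\pi_\tau$ for a flushing step. Regard $c_0$ and $c_1$ as functions on the states after the step, with $x_i$ deleted or $\pi_\tau$ set to zero. Then $\norm{c}^2=\norm{c_0}^2+\norm{c_1}^2$, and the step turns $c$ into
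\[
c_0+\T_vc_1,\qquad\text{where }(\T_vc_1)(\omega)=c_1(\omega-v).
\]
The shift $v$ acts on the live memories. In a reading step it flips $\pi_\tau$ in each live counter with label $\tau\ne0$. In a flushing step it adds the coefficient $a$ to one entry $b$.

Using $v$ and fresh auxiliary randomness, we choose a shift $v'$ that \emph{has the same distribution as $v$ and differs from it in exactly one counter}. In a flushing step, use the other possible value of the coefficient. In a reading step, with $m'\ge\delta m$ live counters, the ratio
\[
\vartheta=\frac{\Pr[\text{no live label is nonzero}]}{\Pr[\text{exactly one live label is nonzero}]}=\frac{1-p}{pm'}
\]
is at most $1$. If $v=0$, let $v'$ be a uniformly random shift with exactly one nonzero label. If $v$ has exactly one nonzero label, put $v'=0$ with probability $\vartheta$. In all remaining cases, exchange the values $1$ and $2$ in the first nonzero label. Each of these transitions has the same probability as its reverse, so $v'$ is distributed as $v$.

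Let $j$ be the counter in which $v$ and $v'$ differ. Define, pointwise,
\[
e=\min\{c_0,\T_{v'}c_1\},\qquad c'=(c_0-e)+\T_{v-v'}(\T_{v'}c_1-e).
\]
Then $c'\ge0$ and
\[
c_0+\T_vc_1=c'+(e+\T_{v-v'}e).
\]
The branch continues with the function $c'$. The rest gives equal mass $e(\omega)$ to the states $\omega$ and $\omega+v-v'$. They differ only in counter $j$, where by (P1) or (P2) their outputs form a short pair. Let $\tilde\omega$ be obtained from $\omega$ by freezing $j$ with this pair, so that $\nu_\omega+\nu_{\omega+v-v'}=2\nu_{\tilde\omega}$. We create a \emph{child} branch, whose function $\tilde c$ receives mass $2e(\omega)$ at $\tilde\omega$ for each $\omega$. If fewer than $\delta m$ counters remain live in the child, all its distributions $\nu_{\tilde\omega}$ are cubes, and we add its contribution to $G$ instead. In both cases \cref{eq:inv} is preserved.

The functions $c_0-e$ and $\T_{v'}c_1-e$ are the positive and negative parts of $c_0-\T_{v'}c_1$. The two summands of $c'$ are also bounded by $c_0$ and $\T_vc_1$, respectively. Therefore
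\begin{equation}\label{eq:step}
\norm{c'}^2\le\norm{c_0-\T_{v'}c_1}^2+2\langle c_0,\T_vc_1\rangle
=\norm{c}^2+2\langle c_0,\T_vc_1\rangle-2\langle c_0,\T_{v'}c_1\rangle .
\end{equation}
By (P1), the map $\omega\mapsto\tilde\omega$ is at most $8$-to-$1$. Since $2\norm e^2\le\norm c^2$, we also have
\begin{equation}\label{eq:child}
\norm{\tilde c}^2\le32\norm e^2\le16\norm c^2 .
\end{equation}

\emph{Taking expectations.}
Name each branch by the set of steps at which it and its ancestors were created. The initial branch has name $\emptyset$. Fix $\beta\subseteq[Q]$. Let $c^t_\beta$ be the function of the branch named $\beta\cap[t]$ after $t$ steps, or zero if there is no such branch. After the end of the evaluation, nothing changes and no branch is created.

Expose the randomness along this one line of descent. After $t$ steps, we have exposed the labels already read, the coefficients already flushed, the auxiliary choices made on this line, and the entire seeds of the counters frozen on it. These data determine $c^t_\beta$ and which step comes next. The unexposed parts of the seeds are still independent and have their original distributions, and they determine the next shift $v$. Conditionally on the exposed data, the last two terms of \cref{eq:step} therefore cancel in expectation. Applying \cref{eq:step} at the steps outside $\beta$ and \cref{eq:child} at the steps in $\beta$ gives
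\[
\E\norm{c^Q_\beta}^2\le16^{|\beta|}\norm q^2 .
\]

Let $Z$ be the sum over the branches in \cref{eq:inv} at the end of the evaluation. No variable is then unread. For a fixed frozen set and any $y\in\Z^m$, we have $\sum_\omega\nu_\omega(y)\le6^m$, because an integer is the output of four memories and lies in twelve short pairs. The Cauchy--Schwarz inequality gives $\norm{\sum_\omega c(\omega)\nu_\omega}^2\le6^m\norm c^2$. On $\mathcal E_0$, each name is one of the at most $(3Q/m)^m$ subsets of $[Q]$ of size at most $m$. By the triangle inequality,
\[
\E\left[\one_{\mathcal E_0}\norm Z^2\right]^{1/2}\le(3Q/m)^m\,(6\cdot16)^{m/2}\norm q\le(30Q/m)^m\norm q.\qedhere
\]
\end{proof}

\paragraph{A hard quadratic function.}
Call a product distribution on $\Z^d$ \emph{$(r,\delta)$-smooth} if at most $2\delta d$ of its factors are point masses and each other factor is \emph{binomial}. By this we mean the law of $b+\Delta\cdot\mathrm{Bin}(r,1/2)$, where $b\in\Z$ and $\Delta\in\{1,\dots,6\}$ may depend on the coordinate.

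\begin{lemma}\label{lem:quad}
There are absolute constants $c,r,R,M_0\in\mathbb N$ and $\delta\in(0,1/2)$ such that, for every integer $M\ge M_0$ and $d=3M$, some function $g\colon\Z^d\to\Z$ has the following properties.
\begin{itemize}
\item[(i)] It is the sum of the squares of $2M$ affine forms. Each form has at most $c+1$ variables, and each variable occurs in at most $c$ forms. The variables have coefficients in $\{0,1,7\}$, and the constant terms are integers of absolute value at most $360$.
\item[(ii)] $g(u)\ge M/4$ for every $u\in\Z^d$.
\item[(iii)] No nonnegative combination $\Phi$ of $(r,\delta)$-smooth distributions satisfies
\[
0\le g(u)-M/8-\Phi(u)\le64^{-M}\qquad\text{for all }u\in\{-R,\dots,R\}^d .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the existence of unique-neighbor expanders, which follows from the expansion of random biregular graphs~\cite{SS}. There are constants $c\ge6$ and $\alpha\in(0,1)$ such that, for all large $M$, some matrix $B\in\{0,1\}^{2M\times M}$ has at most $c$ ones in each row and column and has the following property. For every set $S$ of at most $\alpha M$ rows, at least $|S|$ columns contain exactly one $1$ in $S$. Writing $|\cdot|$ for Hamming weight, we get
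\begin{equation}\label{eq:exp}
|B^\top\lambda|\ge|\lambda|\qquad\text{for all }\lambda\in\F_7^{2M}\text{ with }|\lambda|\le\alpha M .
\end{equation}
Since $7^M\cdot4^M\cdot7^{M/4}<7^{2M}$, some $h\in\{0,\dots,6\}^{2M}$ is at distance more than $M/4$ from the image of $B$ over $\F_7$. For $z\in\Z^M$ and $t\in\Z^{2M}$, define
\[
g(z,t)=\norm{Bz+7t-60h}^2 .
\]
Property (i) is immediate. Property (ii) follows by reducing modulo $7$, where $60$ is invertible. To prove (iii), put $\delta=\alpha/(36c)$ and $D=\lfloor\alpha M/2\rfloor$.

\emph{A signed density.}
Let $V=60\cdot\{-c,\dots,c\}$. Define $\iota\colon\{0,\dots,6\}^M\to V^d$ by
\[
\iota(\zeta)=60\,\bigl(\zeta,\,-\lfloor(B\zeta-h)/7\rfloor\bigr),
\]
with the floor taken in each coordinate. Each coordinate of $\iota(\zeta)$ depends on at most $c$ coordinates of $\zeta$, and
\[
g(\iota(\zeta))=3600\sum_{j=1}^{2M}\bigl((B\zeta-h)_j\bmod7\bigr)^2 .
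\]
Let $\zeta$ be uniformly distributed, and define the real function
\[
P(\zeta)=\sum_{\lambda\in\F_7^{2M},\ |\lambda|\le2D}\exp\left(\frac{2\pi\mathrm i}{7}\,\lambda\cdot(B\zeta-h)\right),\qquad|P|\le49^M .
\]
For $I\subseteq[M]$ with $|I|\le D$, averaging over the coordinates outside $I$ leaves the terms indexed by
\[
\Lambda_I=\{\lambda:\ |\lambda|\le2D,\ \operatorname{supp}(B^\top\lambda)\subseteq I\}.
\]
By \cref{eq:exp}, the members of $\Lambda_I$ have weight at most $D$. Thus $\Lambda_I$ is a linear space, and
\[
\E[P\mid\zeta_I]=|\Lambda_I|\cdot\one\bigl[\lambda\cdot(B\zeta-h)=0\text{ in }\F_7\text{ for all }\lambda\in\Lambda_I\bigr].
\]
It follows that $\E P=1$, and that $\E[P\phi]\ge0$ for every nonnegative function $\phi$ of at most $D$ coordinates. If $I$ is the support of row $j$, then $\Lambda_I$ contains the $j$th unit vector. The $j$th summand of $g\circ\iota$ then vanishes wherever $\E[P\mid\zeta_I]\neq0$. For large $M$ we conclude that
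\begin{equation}\label{eq:zero}
\E\bigl[P\cdot(g\circ\iota)\bigr]=0 .
\end{equation}

\emph{Binomial factors are almost constant on $V$.}
Let $R=6r+60c$, with $r$ to be chosen. Let $K$ be the equal mixture of the uniform distributions on $V$ and on $\{-R,\dots,R\}$. For a distribution $\nu$ on $\Z$, put $\bar\nu=\sum_uK(u)\nu(u)$. Clearly $\max_V\nu\le2|V|\bar\nu$. We claim that every binomial factor satisfies
\begin{equation}\label{eq:osc}
\max_V\nu-\min_V\nu\le\eta\,\bar\nu,\qquad\text{where }\eta=\eta(r)\to0\text{ as }r\to\infty .
\end{equation}
This is trivial if $\nu$ vanishes on $V$. Otherwise $\nu$ is supported in $[-R,R]$, so $\bar\nu\ge1/(4R+2)$. Since $\Delta$ divides $60$, every point of $V$ has the form $b+\Delta a$, with the integers $a$ in an interval of length at most $120c$. Let $a^\ast$ correspond to the maximum of $\nu$ on $V$.

If $|a^\ast-r/2|\le r^{2/3}$, then the ratio $(r-a)/(a+1)$ of consecutive probabilities is $1+O(r^{-1/3})$ throughout the interval. The left side of \cref{eq:osc} is then $O(r^{-1/3})\max_V\nu=O(r^{-1/3})\bar\nu$. Otherwise, Hoeffding's inequality gives
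\[
\max_V\nu\le\exp(-2r^{1/3})\le(4R+2)\exp(-2r^{1/3})\,\bar\nu .
\]
This proves the claim. Neither $V$ nor $\delta$ depends on $r$, so we can fix $r$ such that $4|V|\eta^{2\delta}\le1/4$.

\emph{Proof of \textup{(iii)}.}
Let $\nu_1\otimes\dots\otimes\nu_d$ be smooth. On $V$, write each binomial factor as its minimum plus a nonnegative remainder, and expand the product. A term with at most $2\delta d$ remainders is nonnegative and depends on at most $4\delta d$ coordinates. After composition with $\iota$, it depends on at most $4\delta dc=\alpha M/3\le D$ coordinates of $\zeta$. By \cref{eq:osc}, the other terms add up to at most
\[
2^d(2|V|)^d\eta^{2\delta d}\prod_{a=1}^d\bar\nu_a\le64^{-M}\prod_{a=1}^d\bar\nu_a .
\]
Now suppose that $\Phi$ satisfies the inequalities in (iii). Summing the products $\prod_a\bar\nu_a$ with the coefficients of $\Phi$ gives $\sum_uK^{\otimes d}(u)\Phi(u)$. This is $O(M)$, because $\Phi\le g=O(M)$ on $\{-R,\dots,R\}^d$. Hence $g\circ\iota-M/8$ is uniformly within $O(M)\,64^{-M}$ of a sum of nonnegative functions of at most $D$ coordinates each. By \cref{eq:zero},
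\[
-M/8=\E\bigl[P\cdot(g\circ\iota-M/8)\bigr]\ge-O(M)\,(49/64)^M ,
\]
which is false for large $M$.
\end{proof}

\begin{proof}[Proof of \cref{th:lb}]
Take the constants of \cref{lem:quad}, and set
\[
\ell=\lfloor k/2\rfloor,\qquad M=\left\lceil C_0\left(1+\frac{\sqrt\varepsilon\,n}{\ell}\right)\right\rceil,\qquad d=3M,\qquad m=12rd,\qquad Q=\lceil4n/\delta\rceil ,
\]
where $C_0\ge\max\{M_0,1/\delta\}$ is a constant chosen below. For small enough $\varepsilon_0$, the inequality $m>n$ forces $n$ to be bounded by a constant, and then the theorem is trivial for large $C$. We therefore assume $m\le n$.

\emph{The instances.}
Let $Y$ consist of $m$ counters as above, and let $A$ denote their seeds. Divide the counters into $d$ \emph{bundles} of size $12r$. Let $\Sigma\colon\Z^m\to\Z^d$ add up the coordinates in each bundle, and put $U=\Sigma\circ Y$.

The number $n_a$ of nonzero labels in bundle $a$ is binomially distributed with mean $\mu=n/(\delta d)$. For $t_a=1+n_a/\ell$, this gives $\E\,t_a^2\le2(1+\mu/\ell)^2$. By Markov's inequality, the event
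\[
\mathcal E:\qquad\sum_an_a\le3n/\delta\quad\text{and}\quad\sum_at_a^2\le6d(1+\mu/\ell)^2
\]
has probability at least $1/3$. It implies $\mathcal E_0$. From now on, all expectations are conditioned on $\mathcal E$. A counter with $n'$ nonzero labels has its output in $[0,4n']$. By the inequality of arithmetic and geometric means, the range $\mathcal Y_A$ of $Y$ has size at most
\[
F=(1+4Q/m)^m .
\]

Call $s\in\Z^d$ \emph{admissible} for $A$ if $s=u-\Sigma y$ for some $u\in\{-R,\dots,R\}^d$ and $y\in\mathcal Y_A$. Bundle $a$ has at most $24r+n_a/\ell$ groups. Hence $U_a$ is a combination of $O(t_a)$ parities with coefficients in $\{1,\dots,4\}$, and $|s_a|=O(t_a)$. Each affine form in $g(U(x)+s)$ can thus be written as $\sum_j\gamma_j\chi_j(x)-\gamma_0$. Here each $\chi_j$ is the parity of at most $\ell$ variables, the $\gamma_j$ with $j\geq1$ are positive integers, and $|\gamma_0|+\sum_{j\ge1}\gamma_j=O(\sum_at_a)$, where $a$ ranges over the bundles in the form. With all sums taken over indices $j,j'\ge1$, we have
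\[
-\Bigl(\sum_j\gamma_j\chi_j-\gamma_0\Bigr)^2=\sum_{j<j'}\gamma_j\gamma_{j'}(\chi_j\oplus\chi_{j'})+\Bigl(2\gamma_0-\sum_j\gamma_j\Bigr)\sum_j\gamma_j\chi_j-\gamma_0^2 .
\]
Where a coefficient is negative, replace $-\chi_j$ by $(1-\chi_j)-1$. Discarding constants, we obtain a parity instance $f_{A,s}$ of arity $k$ and a number $\kappa_{A,s}$ such that
\[
f_{A,s}(x)=\kappa_{A,s}-g(U(x)+s).
\]
By \cref{lem:quad}(i), both its total weight and $\max_xg(U(x)+s)$ are $O(\sum_{a=1}^dt_a^2)$. They are therefore at most
\[
W=C_1M\left(1+\frac{n}{\ell M}\right)^2,
\]
where $C_1$ does not depend on $C_0$. We choose $C_0$ large and then $\varepsilon_0$ small, so that
\[
\varepsilon W\le C_1M\left(\sqrt\varepsilon+1/C_0\right)^2\le M/8 .
\]

Consider a relaxation of size $N$ and error $\varepsilon$. By \cref{lem:quad}(ii), $\LP(f_{A,s})\le\kappa_{A,s}-M/8$. \Cref{lem:cone} gives nonnegative functions $q_i$ and coefficients $\lambda_i(A,s)\ge0$ such that
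\begin{equation}\label{eq:fact}
g(U(x)+s)-M/8=\sum_{i=0}^N\lambda_i(A,s)\,q_i(x)
\end{equation}
for all $A\in\mathcal E$, all admissible $s$ and all $x$. The functions $q_i$ do not depend on $A$ or $s$.

\emph{Averaging.}
Fix $u\in\{-R,\dots,R\}^d$. Substituting $s=u-U(x)$ in \cref{eq:fact} and averaging over $x$ and $A$ gives
\[
g(u)-M/8=2^{-n}\sum_{i=0}^N\E\sum_{y\in\mathcal Y_A}\lambda_i(A,u-\Sigma y)\,(Y_\ast q_i)(y).
\]
Write $Y_\ast q_i=G_i+Z_i$ as in \cref{lem:hash}. The right side splits accordingly as $\Phi(u)+\Psi(u)$, where $\Psi(u)\ge0$ comes from the $Z_i$ and
\[
\Phi(u)=2^{-n}\sum_{i=0}^N\E\sum_{s\text{ admissible}}\lambda_i(A,s)\,(\Sigma_\ast G_i)(u-s).
\]
In a cube, fewer than $2\delta d$ bundles contain more than $6r$ singletons. Every other bundle contains at least $6r$ short pairs, and $r$ of them have the same gap. Conditioning on all the remaining coordinates shows that the image of a cube under $\Sigma$ is a mixture of $(r,\delta)$-smooth distributions. Smoothness is preserved by translation, so $\Phi$ is a nonnegative combination of smooth distributions. By \cref{lem:quad}(iii), we can fix $u$ with
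\begin{equation}\label{eq:large}
\Psi(u)>64^{-M}.
\end{equation}

\emph{Bounding $\Psi$.}
Let $\Gamma=(30Q/m)^m$ and $\rho_i^2=\E\sum_{y\in\mathcal Y_A}\lambda_i(A,u-\Sigma y)^2$. The terms on the right of \cref{eq:fact} are nonnegative and add up to at most $W$. Their squares therefore add up to at most $W^2$, which gives
\[
\sum_{i=0}^N\rho_i^2\norm{q_i}^2\le F\,2^n\,W^2 .
\]
Since $\Pr[\mathcal E]\ge1/3$, \cref{lem:hash} gives $\E\norm{Z_i}^2\le3\Gamma^2\norm{q_i}^2$. Two applications of the Cauchy--Schwarz inequality yield
\[
\Psi(u)\le2^{-n}\sqrt3\,\Gamma\sum_{i=0}^N\rho_i\norm{q_i}\le\Gamma\,W\sqrt{3F(N+1)\,2^{-n}} .
\]
Each of $\Gamma$, $W$, $F$ and $64^M$ is at most $(2n/m)^{O(m)}$. Together with \cref{eq:large}, this shows that
\[
\log N\ge n-O\bigl(m\log(2n/m)\bigr).
\]
Finally, $m=\Theta(1+\sqrt\varepsilon\,n/k)$. The last term is thus $O(n(\sqrt\varepsilon/k)\log(k/\varepsilon))$ if $\sqrt\varepsilon\,n\ge k$, and $O(\log n)$ otherwise.
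\end{proof}

The proof tolerates small errors in \cref{eq:fact}. This lets us replace the $N$ linear inequalities by $N$ linear matrix inequalities of bounded order, which we call \emph{blocks}.

\begin{corollary}\label{cor:sdp}
For every fixed $b$, the bound of \cref{th:lb} holds for the number of blocks of a semidefinite relaxation whose blocks have order at most $b$, with $C$ depending on $b$.
\end{corollary}
\begin{proof}
By the conic factorization theorem~\cite{GPT}, the right side of \cref{eq:fact} becomes $\sum_{i=0}^N\tr(X_i(A,s)\,Q_i(x))$, with positive semidefinite matrices of order at most $b$. By restricting to the range of $\E_xQ_i(x)$ and changing basis, we may assume that $\E_xQ_i(x)$ is an identity matrix. Then $\sum_i\tr X_i(A,s)\le W$.

Partition the unit sphere into $O(1/\xi)^b$ cells of diameter at most $\xi$. Expand each $Q_i(x)$ in unit eigenvectors $v$, and replace $v^\top X_iv$ by its minimum over the cell of $v$. The result is a sum of $(N+1)\,O(1/\xi)^b$ nonnegative products as in \cref{eq:fact}. It is at most the left side of \cref{eq:fact}, and the deficit is at most $2\xi\sum_i\tr X_i\cdot\tr Q_i(x)$. For each $(A,s)$, the deficit therefore has average at most $2\xi bW$ over $x$.

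In the averaging step, the deficit adds a nonnegative term of at most $2\xi bWF$ to $\Psi(u)$. Take $\xi=64^{-M}/(4bWF)$. Then \cref{eq:large} holds with $64^{-M}/2$ on the right, and the rest of the proof is unchanged. The number of terms has grown by a factor $(2n/m)^{O_b(m)}$, which is absorbed in $C$.
\end{proof}

We now turn to upper bounds. The second bound below is the counterpart of random sampling~\cite{BGLLST}.

\begin{theorem}\label{th:ub}
For every fixed $k\ge2$ and every $\varepsilon\in(0,1]$, $\MAXCSP$ of arity $k$ has linear relaxations with error $\varepsilon$ of sizes
\[
O^\ast\!\left(2^{(1-\sqrt{2\varepsilon}/k)n}\right)\qquad\text{and}\qquad O^\ast\!\left(2^{(1-H(\varepsilon/k))n}\right).
\]
\end{theorem}
\begin{proof}
In both cases we apply \cref{lem:cone}(b) with $\theta=w^\ast+\varepsilon w$.

Let $I$ be a uniformly random set of $h=\lfloor\sqrt{2\varepsilon}\,n/k\rfloor$ variables. It contains any given pair with probability at most $(h/n)^2$. By Carath\'eodory's theorem, we can keep these probabilities while restricting $I$ to at most $n^2$ values. Let $f_I$ consist of the constraints with at most one variable in $I$. A constraint $C$ is left out with probability $p_C\le\binom k2(h/n)^2\le\varepsilon$, and
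\[
\theta-f(x)=\E_I\bigl[w^\ast-f_I(x)\bigr]+\sum_Cw_C\bigl(\varepsilon-p_C\,C(x)\bigr).
\]
For each value $y$ of the variables outside $I$, the function $w^\ast-f_I$ is nonnegative and affine in $x_I$. It is therefore a nonnegative combination of the indicators $\one[x_{[n]\setminus I}=y]$ and their products with single literals. The last sum is a nonnegative combination of conjunctions of at most $k$ literals. In total we use $O^\ast(2^{n-h})$ functions.

For the second bound, take a covering code of radius $\lfloor\varepsilon n/k\rfloor$ and size $O^\ast(2^{(1-H(\varepsilon/k))n})$, and close it under cyclic shifts. Given $x$, apply a random cyclic shift, move to a nearest codeword, and shift back. We need each coordinate to be treated alike, so we also randomize over translations: first add a uniformly random vector $z$ to $x$, and subtract it at the end. The resulting point $y$ differs from $x$ in each coordinate with probability at most $\varepsilon/k$. By Hoeffding's inequality and a union bound, a fixed list of $\mathrm{poly}(n)$ choices of the shift and of $z$ reproduces all these probabilities within $1/n$, for every $x$. Decreasing the radius by one absorbs this error at a polynomial cost. (If the radius is zero, take $y=x$.) Thus $y$ ranges over a fixed set of $O^\ast(2^{(1-H(\varepsilon/k))n})$ points. Writing $S$ for the set of variables of $C$, we have
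\begin{align*}
\theta-f(x)=\E_y\bigl[w^\ast-f(y)\bigr]&+\sum_Cw_C\,\E_y\bigl[C(y)-C(x)+\one[y_S\ne x_S]\bigr]\\
&+\sum_Cw_C\bigl(\varepsilon-\Pr[y_S\ne x_S]\bigr).
\end{align*}
This is a nonnegative combination of the following nonnegative functions of $x$: the probabilities $\Pr[y=y_0]$, the products $\one[x_S=a]\Pr[y_S=a']$, and the differences $\varepsilon-\Pr[y_S\ne x_S]$, where $|S|\le k$.
\end{proof}

\Cref{th:lb,th:ub} together locate the optimal savings.

\begin{corollary}\label{cor:savings}
Let $N_n$ be the smallest size of a linear relaxation with error $\varepsilon$ for $\MAXCSP$ of arity $k$ on $n$ variables, and let $\sigma=1-\limsup_n(\log N_n)/n$. For all $k\ge2$ and $\varepsilon\in(0,\varepsilon_0]$,
\[
\max\left\{\frac{\sqrt{2\varepsilon}}{k},\ H\!\left(\frac\varepsilon k\right)\right\}\le\sigma\le C\,\frac{\sqrt\varepsilon}{k}\log\frac k\varepsilon .
\]
In particular, $\sigma=\Theta((\log k)/k)$ for every fixed $\varepsilon\in(0,\varepsilon_0]$.
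\end{corollary}

\section{Application to \texorpdfstring{$\MAXkSAT$}{MAX-k-SAT}}\label{sec:SAT}

We now transfer these bounds to clauses and cuts. The reductions must keep the number of variables almost unchanged. The constants $C$ and $\varepsilon_0$ may differ from those in \cref{sec:CSP}.

\begin{corollary}\label{cor:cut}
For $n\ge2$ and $\varepsilon\in(0,\varepsilon_0]$, every linear relaxation that $(1-\varepsilon)$-approximates weighted $\MAXtSAT$ on $n$ variables, or weighted $\MAXCUT$ on $n$ vertices, has size at least
\begin{equation}\label{eq:final}
n^{-C}\,2^{\left(1-C\sqrt\varepsilon\log(1/\varepsilon)\right)n}.
\end{equation}
The same holds for semidefinite relaxations with blocks of order at most a fixed $b$, with $C$ depending on $b$.
\end{corollary}
\begin{proof}
Let $f$ be a parity instance of arity $2$ and total weight $w$.

For $\MAXtSAT$, replace each constraint $x_i\oplus x_j=1$ by the clauses $x_i\vee x_j$ and $\bar x_i\vee\bar x_j$, both with its weight. This adds a constant to $f$ and at most doubles the total weight.

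For $\MAXCUT$, add two vertices that stand for the constants $0$ and $1$. Replace the constraints $x_i=1$ and $x_i=0$ by edges from $i$ to the vertices $0$ and $1$, respectively. Join the two new vertices by an edge of weight $w$. The cut given by an assignment $x$ has weight $w+f(x)$, while a cut that does not separate the new vertices has weight at most $w$. The optimum is thus $w+w^\ast$.

In both cases the new optimum is at most $2w$. For $\varepsilon\le1/2$, a $(1-\varepsilon)$-approximation therefore gives a relaxation of the same size with error $4\varepsilon$ on the parity instances. Apply \cref{th:lb} or \cref{cor:sdp}, with $n$ or $n-2$ variables.
\end{proof}

A \emph{$(\max,+)$ circuit} has one input for the weight of each possible clause or edge. It may use the constant $0$, binary maximum, binary addition, and multiplication by nonnegative constants. Its size is its number of gates, including the inputs. Such circuits model dynamic programs whose recurrences do not depend on the weights.

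\begin{corollary}\label{cor:circuit}
For $n\ge2$ and $\varepsilon\in(0,\varepsilon_0]$, suppose that a $(\max,+)$ circuit for $\MAXtSAT$ or $\MAXCUT$ outputs a value in $[(1-\varepsilon)w^\ast,w^\ast]$ for all nonnegative weights. Then its size is at least one third of \cref{eq:final}.
\end{corollary}
\begin{proof}
Let the circuit have size $S$, and let $\tau(\mathbf w)$ be its output on the weight vector $\mathbf w$. Expanding the circuit gives $\tau(\mathbf w)=\max_{y\in\mathcal L}\langle y,\mathbf w\rangle$ for a finite set $\mathcal L$. For each maximum gate, consider the two differences between its value and the values of its operands. They are nonnegative functions of $\mathbf w$. By induction over the gates, $\tau(\mathbf w)-\langle y,\mathbf w\rangle$ is a nonnegative combination of these differences for each $y\in\mathcal L$. The same then holds for each $y$ in the convex hull of $\mathcal L$.

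Write $f(x)=\langle v_x,\mathbf w\rangle$. By the minimax theorem, for each $x$ the convex hull contains a point $y_x$ with $y_x\ge(1-\varepsilon)v_x$ in every coordinate. Hence
\[
\tau(\mathbf w)-(1-\varepsilon)f(x)=\bigl(\tau(\mathbf w)-\langle y_x,\mathbf w\rangle\bigr)+\langle y_x-(1-\varepsilon)v_x,\mathbf w\rangle
\]
is a sum of at most $3S$ products of a nonnegative function of $\mathbf w$ and a nonnegative function of $x$. \Cref{lem:cone}(b) gives a relaxation of size $3S$ with $(1-\varepsilon)\LP(f)\le\tau(\mathbf w)\le w^\ast$. Now apply \cref{cor:cut}.
\end{proof}

\Cref{table} compares our bounds with the savings of the algorithms discussed in \cref{sec:intro}. We do not know whether the logarithmic gap can be closed, or whether the last row holds for semidefinite programs with blocks of arbitrary order.

\begin{table}[ht]
\centering
\caption{Savings for $(1-\varepsilon)$-approximating $\MAXkSAT$, for fixed $k\ge2$ and small $\varepsilon$.}\label{table}
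\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|}
\hline
Method & Savings\\\hline
Hirsch~\cite{Hirsch}; Escoffier, Paschos and Tourniaire~\cite{EPT} & $\Omega(\varepsilon)$\\
Random sampling~\cite{BGLLST} & $\Omega(\varepsilon\log(1/\varepsilon))$\\
Polynomial method~\cite{ACW} & $\Omega(\varepsilon^{1/3}/\log^{2/3}(1/\varepsilon))$\\
Subexponential counting~\cite{Gaspers} & $1-o(1)$ as $n\to\infty$\\\hline
Linear relaxation of \cref{th:ub} & $\Omega(\sqrt\varepsilon)$\\
Every linear relaxation or $(\max,+)$ circuit & $O(\sqrt\varepsilon\log(1/\varepsilon))$\\\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of \cref{th:main}]
Since $\MAXkSAT$ contains $\MAXtSAT$, the lower bound follows from \cref{cor:cut}. For the upper bound, apply the first part of \cref{th:ub} with error $\varepsilon/2$. The size is $O^\ast(2^{(1-\sqrt\varepsilon/k)n})$. Every instance of $\MAXkSAT$ has $w^\ast\ge w/2$, so
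\[
\LP(f)\le w^\ast+\frac{\varepsilon w}{2}\le(1+\varepsilon)w^\ast\le\frac{w^\ast}{1-\varepsilon}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ACW} J.~Alman, T.~M. Chan and R.~Williams. Faster deterministic and Las Vegas algorithms for offline approximate nearest neighbors in high dimensions. In \emph{SODA}, 2020.

\bibitem{BI} C.~Beck and R.~Impagliazzo. Strong ETH holds for regular resolution. In \emph{STOC}, 2013.

\bibitem{BG} A.~Bogdanov and S.~Guo. Sparse extractor families for all the entropy. In \emph{ITCS}, 2013.

\bibitem{BGLLST} H.~Buhrman, S.~Gharibian, Z.~Landau, F.~Le~Gall, N.~Schuch and S.~Tamaki. A simpler exponential-time approximation algorithm for MAX-$k$-SAT. arXiv preprint, October 2025.

\bibitem{CLRS} S.~O. Chan, J.~R. Lee, P.~Raghavendra and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. In \emph{FOCS}, 2013.

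\bibitem{EPT} B.~Escoffier, V.~Th. Paschos and E.~Tourniaire. Approximating MAX SAT by moderately exponential and parameterized algorithms. \emph{Theoretical Computer Science}, 560, 2014.

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{Journal of the ACM}, 62(2), 2015. arXiv:1111.0837.

\bibitem{FK} M.~F\"urer and S.~P. Kasiviswanathan. Exact Max 2-SAT: easier and faster. In \emph{SOFSEM}, 2007.

\bibitem{Gaspers} S.~Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38(2), 2013.

\bibitem{Grigoriev} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.

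\bibitem{Hirsch} E.~A. Hirsch. Worst-case study of local search for MAX-$k$-SAT. \emph{Discrete Applied Mathematics}, 130(2), 2003.

\bibitem{ILL} R.~Impagliazzo, L.~A. Levin and M.~Luby. Pseudo-random generation from one-way functions. In \emph{STOC}, 1989.

\bibitem{KW} V.~Kaibel and S.~Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete \& Computational Geometry}, 53(2), 2015. arXiv:1307.3543.

\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{KMR} P.~K. Kothari, R.~Meka and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017. arXiv:1610.02704.

\bibitem{Schoenebeck} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

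\bibitem{SS} M.~Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Transactions on Information Theory}, 42(6), 1996.

\bibitem{Yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43(3), 1991.

\bibitem{Equilibrium} Classical algorithms for quantum many-body systems in equilibrium. arXiv:2612.15446, 2026.

\bibitem{BoundedInd} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\end{thebibliography}

\end{document}
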